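# Bayesian Optimization for Building Consensus under Reciprocal Peer Pressure without Private Votes

Claude

*Autonomous unpublished manuscript*

## Abstract

Social Bayesian Optimization (Adachi et al., 2025) corrects public votes by buying private votes and learning a fixed linear influence graph. We study an influence that it leaves open: *peer pressure*, where agents react to the hands raised around them. We assume $n$ Bradley–Terry voters, options in $[0,1]^d$, and bounded utilities in an RKHS with a Lipschitz feature map. The pressure must be conformist, reciprocal and neutral between the two options. It may be unknown, nonlinear, arbitrarily strong, and chosen by an adversary before every vote.

When any linear influence on utilities is fixed and doubly stochastic, we prove that public votes alone find the utilitarian consensus. Up to increasing transformations, no other continuous monotone aggregation rule has this property. For $n\ge 2d$ and small $\epsilon$, the minimax number of public votes needed for accuracy $\epsilon$ is $\tilde\Theta(n/\epsilon^2)$ for linear and RBF kernels. For Matérn kernels with $\nu>1$ it is
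$$\tilde\Theta\big(n^{-1}\epsilon^{-2-d/\nu}+n\,\epsilon^{-2-(d-2)_+/\nu}\big).$$
In the Matérn case with $d\ge2$ and $\epsilon\le n^{-\nu}$, making every vote private would therefore save only logarithmic factors. The proof combines a correlation inequality for conformist groups with an online estimator that never learns the graph.

## 1 Introduction

Groups usually decide in public, where people adjust their answers to those around them (Asch, 1956). Panels of language models show similar effects (Hu and Qu, 2026). As an example, suppose you chair a committee that must set a few continuous quantities, such as a registration fee and the size of travel grants. You put pairs of proposals to a show of hands.

Adachi et al. (2025) formalized this task. They showed that no aggregation rule is invariant under all influence graphs, and proposed learning the graph from costly private votes. Their graph is fixed and acts linearly on utilities. They leave regret bounds under option-dependent peer pressure open (their Appendix B.3), and list heterogeneous and dynamic settings as future work. Peer pressure raises three challenges.

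**Challenge 1: Biased Tallies.** Suppose a proposal changes three members' utilities by $(\tau,\tau,-3\tau)$ with $\tau>0$, and the first two members always vote together. In the model below, its expected margin is $2\tanh\tau-\tanh(3\tau/2)>0$, although it lowers total utility. Repeating the vote does not remove this bias.

**Challenge 2: An Unlearnable Graph.** Alliances may change with every question, leaving one sample per graph. Even a fixed graph can require a number of samples exponential in the strength of its ties (Santhanam and Wainwright, 2012). Under strong pressure, individual utilities are hidden as well.

**Challenge 3: Polarization.** The room may split into two camps that vote against each other almost deterministically. Such a vote says almost nothing about which camp cares more.

**Our contributions** hold for Bradley–Terry voters with Lipschitz RKHS utilities on a cube, under conformist, reciprocal and neutral pressure.

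**(1) Possibility theorem.** We determine exactly which continuous monotone rules can be optimized from public votes (Theorem 3.2). If linear influence is absent or doubly stochastic, the answer is the utilitarian rule.

**(2) An estimator that needs no graph.** On options within distance about $1/n$, public votes estimate differences of social utility at the secret-ballot rate, up to an absolute constant (Theorem 3.5).

**(3) Matching bounds.** We find the minimax number of public votes, up to logarithms, for linear, RBF and Matérn ($\nu>1$) kernels. For the RBF kernel and $n\le T\le e^{cn}$, the minimax cumulative regret is $\tilde\Theta(n^{1/3}T^{2/3})$ (Theorems 3.7 and 3.8).

## 2 Social Bayesian Optimization under Peer Pressure

A facilitator seeks a maximizer of $\mathcal A[u(x)]$ over $\mathcal X=[0,1]^d$. Here $u=(u_1,\dots,u_n)$ lists the agents' utilities.

**Assumption 2.1 (Bounded norm).** The kernel satisfies $k(x,x)\le1$, and its feature map $\phi:\mathcal X\to\mathcal H$ is $L$-Lipschitz. Each $u_i$ has RKHS norm at most $B$. The facilitator knows $k$ and $B$.

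This covers the linear kernel $x^\top x'/d$, the RBF kernel, and Matérn kernels with $\nu>1$. The maximum information gain is $\gamma_T=\max_{x_1,\dots,x_T}\frac12\log\det(I+[k(x_s,x_t)]_{s,t})$. Unspecified constants depend only on $k,d,B$. A tilde hides powers of logarithms of $n,T,1/\epsilon,1/\delta$.

### 2.1 Aggregation Functions

We allow every continuous $\mathcal A:\mathbb R^n\to\mathbb R$ that is *monotone*, meaning that it strictly increases when all utilities strictly increase. This includes the utilitarian, egalitarian and generalized Gini rules.

### 2.2 Modelling Social Influence

Influence has two layers. The first is the model of Adachi et al. (2025): public utilities are $v=Au$ for a fixed, unknown row-stochastic matrix $A$. Define
$$w_A=\tfrac1nA^\top\mathbf 1,\qquad \mathcal S=\tfrac1n\sum_i v_i=w_A^\top u .$$
If $A$ is doubly stochastic, for example $A=I$, then $\mathcal S$ is the true utilitarian social utility.

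The second layer acts on votes. A vote on $(x,x')$ returns $s\in\{\pm1\}^n$, where $s_i=1$ means that agent $i$ chooses $x$. Let $\sigma(z)=1/(1+e^{-z})$. In a *private* vote the $s_i$ are independent, with $\mathbb P(s_i=1)=\sigma(u_i(x)-u_i(x'))$.

**Definition 2.2 (Peer pressure).** Given the past, a *public* vote has a law of full support with
$$\mathbb P(s_i=1\mid s_{-i})=\sigma\big(v_i(x)-v_i(x')+g_i(s_{-i})\big)\qquad\text{for all }i.$$
Each $g_i$ is nondecreasing in every coordinate (*conformity*) and satisfies $g_i(-s_{-i})=-g_i(s_{-i})$ (*neutrality*). An adversary chooses the functions $g_i$ before each vote. It knows $u$, $A$, the pair, and the whole history.

The existence of a joint law forces *reciprocity*: a switch by $j$ changes $g_i$ as much as a switch by $i$ changes $g_j$. There is no bound on the size of $g_i$. Examples include:

- no pressure, $g_i=0$, which is the model of Adachi et al.;
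- network pressure, $g_i=\sum_{j\ne i}J_{ij}s_j$ with $J_{ij}=J_{ji}\ge0$, which gives the stationary law of logit revision dynamics (Blume, 1993);
- majority pressure, $g_i=J\operatorname{sign}(\sum_{j\ne i}s_j)$ with $J\ge0$;
- sums of such terms over overlapping subgroups.

## 3 Mitigating Peer Pressure

### 3.1 Possibility Theorem

Comparisons cannot reveal additive constants in utilities. To remove this unrelated obstacle, the next definition gives the facilitator the vector $u(0)$. Our algorithms do not use it.

**Definition 3.1 (Pressure-proof).** Let $\mathfrak A$ be a nonempty set of row-stochastic matrices. A rule $\mathcal A$ is *pressure-proof over* $\mathfrak A$ if the following holds for every $k,B$ as in Assumption 2.1 and every $\epsilon>0$. Some algorithm, given $u(0)$, a bounded number of public votes and no private votes, returns an $\epsilon$-maximizer of $\mathcal A[u(\cdot)]$ with probability at least $2/3$. It must do so for all $u$, all $A\in\mathfrak A$ and all peer pressure.

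**Theorem 3.2 (Possibility and uniqueness).** A continuous monotone rule $\mathcal A$ is pressure-proof over $\mathfrak A$ if and only if $w_A$ is the same vector $w$ for all $A\in\mathfrak A$, and $\mathcal A[a]=\chi(w^\top a)$ for a strictly increasing $\chi$.

Appendix E gives the proof. If $\mathfrak A$ contains all row-stochastic matrices and $n\ge2$, no rule qualifies, in line with the impossibility theorem of Adachi et al. Over doubly stochastic matrices, exactly the increasing transformations of the utilitarian rule qualify.

### 3.2 Public Voting without the Social Graph

Two properties of a public vote replace knowledge of the graph. Call a strictly positive law $\mu$ on $\{\pm1\}^n$ *conformist* if
$$\mu(s)=\mu(-s)\quad\text{and}\quad\mu(s\vee s')\mu(s\wedge s')\ge\mu(s)\mu(s').$$

**Lemma 3.3 (Flip symmetry).** Let $h=\frac12(v(x)-v(x'))$. A public vote on $(x,x')$ satisfies:

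(a) $\mathbb P(s)\propto\mu(s)e^{\langle h,s\rangle}$ for a conformist $\mu$;

(b) $\mathbb E[F(s)(1-\tanh\langle h,s\rangle)]=0$ for every odd $F$;

(c) if $\|h\|_1\le1$, then $\mathbb EF\ge\frac12\mathbb E_\mu F$ for every even $F\ge0$.

So pressure affects how the room splits, but given the split it does not affect which side chooses $x$. The splits may still hide most directions of $h$. The next inequality shows that, in the regime of (c), they never hide $\sum_i h_i$.

**Theorem 3.4 (Conformity inequality).** For every conformist $\mu$ and every $z\in\mathbb R^n$,
$$\mathbb E_\mu\langle z,s\rangle^2\ \ge\ \frac1n\Big(\sum_i z_i\Big)^2 .$$

The entries of $z$ may have either sign. Equality holds for independent votes and $z=\mathbf 1$. Appendix A proves both statements.

**Online estimator.** Call a pair *close* if $\|\phi(x)-\phi(x')\|\le 2/(nB)$. Close pairs have $\|h\|_1\le1$. Given close pairs $(x_t,x_t')$ and real weights $\omega_t$ for $t\le N$, we want to estimate
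$$\Delta=\sum_{t}\omega_t\big(\mathcal S(x_t)-\mathcal S(x_t')\big).$$

Let $s_t$ be the $t$-th vote. Define $\psi_t\in\mathcal H$ and $\xi_t,e_t\in\mathcal H^n$, all of norm at most one, by
$$\psi_t=\tfrac{nB}2\big(\phi(x_t)-\phi(x_t')\big),\qquad \xi_t=\frac{s_t\otimes\psi_t}{\sqrt n},\qquad e_t=\frac{\mathbf 1\otimes\psi_t}{\sqrt n}.$$
Put $W=\sqrt{10n}\,\|\omega\|_2$, and let $\Pi$ be the projection onto the unit ball of $\mathcal H^n$. Starting from $r_1=\hat U_1=0$, set
$$c_t=\tfrac12\langle r_t,\xi_t\rangle,\qquad r_{t+1}=r_t+\omega_te_t-c_t\xi_t,$$
$$p_t=\langle\hat U_t,\xi_t\rangle,\qquad \hat U_{t+1}=\Pi\Big(\hat U_t+\frac{|c_t|}{2W}(1-\tanh p_t)\,\xi_t\Big).$$
The output is
$$\hat\Delta=\frac2n\sum_t c_t\big(p_t+(1-\tanh p_t)\cosh^2p_t\big),\tag{1}$$
or $\hat\Delta=0$ if $\omega=0$. The vector $r_t$ records the part of the target that the observed splits have not yet covered. The pilot estimate $\hat U_t$ serves only to linearize the link function.

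**Theorem 3.5 (Secret-ballot accuracy from public votes).** Under Assumption 2.1, fix any close pairs and any weights. Under every peer pressure,
$$\mathbb E|\hat\Delta-\Delta|\le 73\,\frac{\|\omega\|_2}{\sqrt n}.$$

This is the order of error obtained if each vote averaged $n$ independent unit-variance measurements. The bound does not involve the dimension, the information gain, or the strength of the pressure. Appendix B gives the proof.

**Remark 3.6 (Positive social influence).** Suppose the inequality of Theorem 3.4 holds at every vote with a known $n_0\ge1$ in place of $n$. With $W=\sqrt{10n_0}\|\omega\|_2$, the same proof gives error $73\sqrt{n_0}\|\omega\|_2/n$. Strong pressure on the complete graph allows $n_0=2$, so conformity can make public votes more accurate than the secret-ballot rate.

### 3.3 Proposed Algorithm

Let $Y\subset\mathcal X$ be finite. An *agenda* is a random close pair $(a,a')$, drawn jointly with weights $(\alpha_x)_{x\in Y}$. Its *target* at $x$ is $\mathbb E[\alpha_x(\mathcal S(a)-\mathcal S(a'))]$, and its *energy* is $\max_x\mathbb E\alpha_x^2$.

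**Algorithm 1 (Consensus from close public votes).** The inputs are $Y$, an agenda, a block length $N$ and a confidence level $\delta$.

1. Run $K=\lceil8\log(|Y|/\delta)\rceil$ blocks. In each block, draw $N$ independent copies of the agenda and hold a public vote on each pair.
2. For each block and each $x\in Y$, compute (1) with $\omega_t=\alpha_{x,t}/N$.
3. Let $\hat{\mathcal S}(x)$ be the median over blocks. Return a maximizer $\hat x$ of $\hat{\mathcal S}$.

**Choice of agenda.** Appendix C builds agendas whose target approximates $\mathcal S(x)$ up to an additive constant. Each replaces a comparison of distant options by one random short step on the segment between them, which prevents polarization. The estimator needs only kernel evaluations.

### 3.4 Theoretical Analyses

Cumulative regret counts both options in each vote:
$$R_T=\sum_{t\le T}\big(2\max\mathcal S-\mathcal S(x_t)-\mathcal S(x_t')\big).$$

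**Theorem 3.7 (Upper bounds).** Let Assumption 2.1 hold and let $\delta\le1/2$. The following are achieved with no private votes, for every $A$ and every peer pressure.

(a) With at most $T$ votes and probability at least $1-\delta$, Algorithm 1 attains
$$\max\mathcal S-\mathcal S(\hat x)\lesssim\sqrt{n\gamma_T\log(T/\delta)/T}.$$

(b) For a Matérn kernel with $\nu>1$ and $\epsilon\le1/2$, it returns an $\epsilon$-maximizer of $\mathcal S$ with probability at least $1-\delta$, using
$$\tilde O\big(n^{-1}\epsilon^{-2-d/\nu}+n\,\epsilon^{-2-(d-2)_+/\nu}\big)\ \text{votes}.$$

(c) For a known horizon $T$, an algorithm built from Algorithm 1 attains
$$\mathbb ER_T=\tilde O\Big(\min\Big\{(n\gamma_T)^{1/3}T^{2/3},\ \sqrt{T\gamma_{nT}/n}+n^{(d+1)/3}T^{2/3}\Big\}\Big).$$

**Theorem 3.8 (Lower bounds).** Let $k$ be linear, RBF, or Matérn with $\nu>1$. Let $n\ge2d$ and $A=I$. In (a) and (b), $\epsilon$ is below a constant, and an adaptive algorithm uses at most $T\ge1$ public and $m$ private votes. It returns an $\epsilon$-maximizer of $\mathcal S$ with probability at least $2/3$ on every instance.

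(a) If $m=0$, then $T\log^2(2T)\gtrsim n/\epsilon^2$.

(b) For a Matérn kernel,
$$m+T\min\Big\{1,\frac{\log^2(2T)}{n^2\epsilon^{2/\nu}}\Big\}\ \gtrsim\ n^{-1}\epsilon^{-2-d/\nu}.$$

(c) For RBF and Matérn kernels there is $c>0$ such that, if $n\le T\le e^{cn}$, every algorithm without private votes has worst-case regret $\mathbb ER_T\gtrsim n^{1/3}(T/\log T)^{2/3}$.

(d) For a Matérn kernel, the worst-case regret is $\gtrsim T(nT)^{-\nu/(2\nu+d)}$, even with a private vote in every round.

Appendices C and D give the proofs.

**Kernel specific bounds.** Table 1 lists the resulting rates without private votes, omitting logarithms. Its lower bounds carry the conditions of Theorem 3.8.

*Table 1. Here $R^\circ=T(nT)^{-\nu/(2\nu+d)}$.*

| Kernel | Votes for accuracy $\epsilon$ (tight) | Regret, upper | Regret, lower |
|---|---|---|---|
| Linear | $n\epsilon^{-2}$ | $n^{1/3}T^{2/3}$ | not studied |
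| RBF | $n\epsilon^{-2}$ | $n^{1/3}T^{2/3}$ | $n^{1/3}T^{2/3}$ |
| Matérn | $n^{-1}\epsilon^{-2-d/\nu}+n\epsilon^{-2-(d-2)_+/\nu}$ | $R^\circ+n^{(d+1)/3}T^{2/3}$ | $R^\circ+n^{1/3}T^{2/3}$ |

**Interpretation.** In the Matérn vote count, the first term is needed even if all votes are private. The second is the price of peer pressure, which forces distant options to be compared through about $n$ short steps. For $d\ge2$ the ratio of the second term to the first is $n^2\epsilon^{2/\nu}$. Hence secrecy saves at most logarithmic factors once $\epsilon\le n^{-\nu}$. The $T^{2/3}$ regret arises because the steps between two good options may cross bad ones.

## 4 Related Works

**Social and preferential BO.** Adachi et al. (2025) introduced the problem and the layer $v=Au$. Their guarantees assume independent votes, and they use private votes unless $A$ is known. For a single voter, Xu et al. (2024) proved regret bounds, which Kayal et al. (2025) improved to $\tilde O(\sqrt{\gamma_TT})$. We borrow maximum-variance designs (Vakili et al., 2021a), phased elimination (Li and Scarlett, 2022) and bump-function lower bounds (Scarlett et al., 2017).

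**Voting on networks.** Definition 2.2 follows the logit models of social interaction of Blume (1993) and Brock and Durlauf (2001). The closest result in social choice is due to Conitzer (2012). He showed that when votes are noisy signals of one correct answer, agreement terms that do not depend on that answer cancel from the maximum-likelihood rule. Lemma 3.3 is a cancellation of the same kind, also familiar as a fluctuation relation (Gaspard, 2012). With unknown and conflicting utilities, this cancellation alone gives no rate.

**Totally positive laws.** Conformist laws are the positive symmetric binary MTP$_2$ laws studied by Lauritzen et al. (2021). For network pressure, Theorem 3.4 follows quickly from the random-cluster representation (Fortuin and Kasteleyn, 1972). Our proof for general pressure uses the folding operation of van den Berg and Gandolfi (2013), which Gandolfi (2019) iterated to prove positive association.

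**Debiased estimation.** The weights $c_t$ are related to the online decorrelation of Deshpande et al. (2018). Their bias control relies on exploring every direction, whereas here only the target direction is guaranteed to be visible. The correction in (1) is a one-step estimator (see Chernozhukov et al., 2018), and the pilot is online gradient descent (Zinkevich, 2003).

## 5 Conclusion and Limitations

Conformist, reciprocal and neutral peer pressure can hide individual utilities, but public votes on close options still reveal their average. This gives an exact description of the pressure-proof rules and tight vote counts for three standard kernel families.

The results do not cover one-way pressure on votes, pressure that favours a named option, or a time-varying matrix $A$. They need intermediate options to exist, and they need the Bradley–Terry model to hold for very similar options. The $T^{2/3}$ term of the Matérn regret is not tight in $n$. We report no experiments.

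## References

- Adachi, Chau, Xu, Singh, Osborne, Muandet (2025). Bayesian optimization for building social-influence-free consensus. arXiv:2502.07166.
- Asch (1956). Studies of independence and conformity I. *Psychological Monographs*.
- van den Berg, Gandolfi (2013). BK-type inequalities and generalized random-cluster representations. *Probab. Theory Relat. Fields*.
- Blume (1993). The statistical mechanics of strategic interaction. *Games Econ. Behav.*
- Brock, Durlauf (2001). Discrete choice with social interactions. *Rev. Econ. Stud.*
- Chernozhukov et al. (2018). Double/debiased machine learning for treatment and structural parameters. *Econom. J.*
- Conitzer (2012). Should social network structure be taken into account in elections? *Math. Soc. Sci.*
- Deshpande, Mackey, Syrgkanis, Taddy (2018). Accurate inference for adaptive linear models. *ICML*.
- Fortuin, Kasteleyn (1972). On the random-cluster model I. *Physica*.
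- Gandolfi (2019). FKG (and other inequalities) from (generalized and approximate) FK random cluster representation (and iterated folding). *Sojourns in Probability Theory and Statistical Physics II*.
- Gaspard (2012). Fluctuation relations for equilibrium states with broken discrete symmetries. *J. Stat. Mech.*
- Hu, Qu (2026). Social pressure breaks majority voting in LLM safety panels. arXiv:2608.04415.
- Kanagawa, Hennig, Sejdinovic, Sriperumbudur (2018). Gaussian processes and kernel methods. arXiv:1807.02582.
- Kayal, Vakili, Toni, Shiu, Bernacchia (2025). Bayesian optimization from human feedback: near-optimal regret bounds. *ICML*.
- Lauritzen, Uhler, Zwiernik (2021). Total positivity in exponential families with application to binary variables. *Ann. Statist.*
- Li, Scarlett (2022). Gaussian process bandit optimization with few batches. *AISTATS*.
- Santhanam, Wainwright (2012). Information-theoretic limits of selecting binary graphical models in high dimensions. *IEEE Trans. Inf. Theory*.
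- Scarlett, Bogunovic, Cevher (2017). Lower bounds on regret for noisy Gaussian process bandit optimization. *COLT*.
- Srinivas, Krause, Kakade, Seeger (2010). Gaussian process optimization in the bandit setting. *ICML*.
- Steinwart, Christmann (2008). *Support Vector Machines*. Springer.
- Vakili, Bouziani, Jalali, Bernacchia, Shiu (2021a). Optimal order simple regret for Gaussian process bandits. *NeurIPS*.
- Vakili, Khezeli, Picheny (2021b). On information gain and regret bounds in Gaussian process bandits. *AISTATS*.
- Xu, Wang, Jiang, Svetozarevic, Jones (2024). Principled preferential Bayesian optimization. *ICML*.
- Zinkevich (2003). Online convex programming and generalized infinitesimal gradient ascent. *ICML*.

# Appendix

## A Properties of Public Votes

### A.1 Proof of Lemma 3.3

(a) Define $\mu(s)\propto\mathbb P(s)e^{-\langle h,s\rangle}$. Raising $s_i$ from $-1$ to $1$ changes $\log\mu$ by $g_i(s_{-i})$. These increments are nondecreasing, so $\log\mu$ is supermodular. The corresponding increment of $\log\mu(s)-\log\mu(-s)$ is $g_i(s_{-i})+g_i(-s_{-i})=0$. This function is therefore constant, and being odd it is zero.

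(b) The product $\mathbb P(s)(1-\tanh\langle h,s\rangle)$ is proportional to $\mu(s)/\cosh\langle h,s\rangle$, which is even.

(c) For even $F\ge0$,
$$\mathbb EF=\frac{\mathbb E_\mu[F\cosh\langle h,s\rangle]}{\mathbb E_\mu\cosh\langle h,s\rangle}\ge\frac{\mathbb E_\mu F}{\cosh1}\ge\frac12\mathbb E_\mu F.\qquad\blacksquare$$

### A.2 Proof of Theorem 3.4

Write $V=\{1,\dots,n\}$, $z(D)=\sum_{i\in D}z_i$, and $\Gamma(\mu)=\mathbb E_\mu\langle z,s\rangle^2-z(V)^2/n$. We prove $\Gamma(\mu)\ge0$ by induction on $n$. The case $n=1$ is an equality.

**One folding.** Draw $s,s'$ independently from $\mu$, and let $D=\{i:s_i\ne s_i'\}$. Since $\langle z,s\rangle$ has mean zero,
$$\mathbb E\langle z,s\rangle^2=\tfrac12\mathbb E\langle z,s-s'\rangle^2=2\,\mathbb E\Big(\sum_{i\in D}z_is_i\Big)^2 .$$

Condition on $D$ and on the common values $b$ outside $D$. The law of $s_D$ is proportional to $\mu(s_D,b)\mu(-s_D,b)$. It is conformist, because negation exchanges $\vee$ and $\wedge$. For $\emptyset\ne D\ne V$ the induction hypothesis applies. For $D=V$ the law is $\mu'\propto\mu^2$. With $0/0=0$, we obtain
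$$\mathbb E\langle z,s\rangle^2\ge2\,\mathbb E\frac{z(D)^2}{|D|}+2\,\mathbb P(D=V)\,\Gamma(\mu').$$

Each $i$ lies in $D$ with probability $1/2$. By Cauchy–Schwarz, the first term is at least $2(\mathbb Ez(D))^2/\mathbb E|D|=z(V)^2/n$. Hence
$$\Gamma(\mu)\ge\lambda(\mu)\,\Gamma(\mu'),\qquad\lambda(\mu)=2\sum_s\mu(s)^2\in(0,1].\tag{2}$$
Here $\lambda(\mu)\le1$ because every atom of an even law has mass at most $1/2$.

**Iteration.** Suppose $\Gamma(\mu)<0$, and let $\mu_j\propto\mu^{2^j}$. By (2), $\Gamma(\mu_j)\le\Gamma(\mu)$ for all $j$. The laws $\mu_j$ converge to the uniform law $\mu_\infty$ on the set $\mathcal M$ of modes of $\mu$. Passing to the limit gives
$$\Gamma(\mu_\infty)<0\qquad\text{and}\qquad\Gamma(\mu_\infty)\ge\frac2{|\mathcal M|}\Gamma(\mu_\infty),$$
so $|\mathcal M|\le2$.

Also $\mu(s)^2=\mu(s)\mu(-s)\le\mu(\mathbf 1)\mu(-\mathbf 1)=\mu(\mathbf 1)^2$. Thus $\mathcal M=\{\pm\mathbf 1\}$ and $\Gamma(\mu_\infty)=z(V)^2(1-1/n)\ge0$, a contradiction. ∎

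## B Proof of Theorem 3.5

Let $U=(v_1,\dots,v_n)/(B\sqrt n)$. Each $v_i$ is a convex combination of the $u_j$, so $\|U\|\le1$. With $h_t$ as in Lemma 3.3,
$$\theta_t:=\langle U,\xi_t\rangle=\langle h_t,s_t\rangle,\qquad\langle U,e_t\rangle=\tfrac n2\big(\mathcal S(x_t)-\mathcal S(x_t')\big).$$
Summing the recursion for $r_t$ gives
$$\tfrac n2\Delta=\langle U,r_{N+1}\rangle+\sum_tc_t\theta_t.\tag{3}$$

Let $\mathbb E_t$ condition on the past and on the pressure chosen for vote $t$. Under this conditioning, $c_t,p_t,\theta_t$ are linear, hence odd, functions of $s_t$. Also $|p_t|,|\theta_t|\le1$. Put $\kappa=\cosh^21<2.39$.

**Step 1: the splits cover the target.** Let $b_t=\langle r_t,e_t\rangle$. Apply Lemma 3.3(c) and Theorem 3.4 with $z_i=\langle r_{t,i},\psi_t\rangle/\sqrt n$. This gives $\mathbb E_tc_t^2\ge b_t^2/(8n)$. Expanding the square,
$$\|r_{t+1}\|^2\le\|r_t\|^2+2\omega_tb_t-4c_t^2+2\omega_t^2+2c_t^2 .$$
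Since $2\omega_tb_t-b_t^2/(8n)\le8n\omega_t^2$, we get
$$\mathbb E_t\big[\|r_{t+1}\|^2+c_t^2\big]\le\|r_t\|^2+10n\omega_t^2.$$
Therefore
$$\mathbb E\|r_{N+1}\|^2+\mathbb E\sum_tc_t^2\le W^2.\tag{4}$$

**Step 2: the pilot is accurate where it is used.** Projection does not increase the distance to $U$, so
$$\|\hat U_{t+1}-U\|^2\le\|\hat U_t-U\|^2-\frac{|c_t|}{W}(1-\tanh p_t)(\theta_t-p_t)+\frac{c_t^2}{W^2}.$$
Summing and using (4) gives
$$\mathbb E\sum_t|c_t|(1-\tanh p_t)(\theta_t-p_t)\le2W.$$
The function $|c_t|(\theta_t-p_t)$ is odd in $s_t$. By Lemma 3.3(b), we may replace $1-\tanh p_t$ by $\tanh\theta_t-\tanh p_t$ in this expectation. Since $\tanh'\ge1/\kappa$ on $[-1,1]$,
$$\mathbb E\sum_t|c_t|(\theta_t-p_t)^2\le2\kappa W.\tag{5}$$

**Step 3: the error.** By (1) and (3),
$$\tfrac n2(\hat\Delta-\Delta)=-\langle U,r_{N+1}\rangle+\sum_tc_t\cosh^2p_t\,(1-\tanh\theta_t)+\sum_tc_t\cosh^2p_t\;\zeta_t,$$
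where $\zeta_t=\tanh\theta_t-\tanh p_t-(\theta_t-p_t)\tanh'p_t$. We bound the expected absolute value of each term.

- The first is at most $W$ by (4).
- The second is a sum of martingale differences by Lemma 3.3(b), because $c_t\cosh^2p_t$ is odd. The differences are bounded by $2\kappa|c_t|$, so (4) gives $2\kappa W$.
- For the third, $|\tanh''|\le1$ gives $|\zeta_t|\le\frac12(\theta_t-p_t)^2$. So (5) gives $\kappa^2W$.

Hence $\mathbb E|\hat\Delta-\Delta|\le\frac2n(1+\kappa)^2W\le73\|\omega\|_2/\sqrt n$. ∎

## C Proof of Theorem 3.7

### C.1 Known results

The Matérn RKHS on $\mathcal X$ consists of the restrictions of the Sobolev space $H^{\nu+d/2}(\mathbb R^d)$, with an equivalent norm (Kanagawa et al., 2018). The RBF RKHS contains every polynomial times $k(\cdot,0)$ (Steinwart and Christmann, 2008, Section 4.4).

Table 1 also uses $\gamma_T=\tilde O(1)$ for linear and RBF kernels (Srinivas et al., 2010), and $\gamma_T=\tilde O(T^{d/(2\nu+d)})$ for Matérn kernels (Vakili et al., 2021b).

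### C.2 Supporting results

**Lemma C.1 (Accuracy of Algorithm 1).** Suppose the agenda has energy at most $\mathcal E$. With probability at least $1-\delta$, every $\hat{\mathcal S}(x)$ is within $300\sqrt{\mathcal E/(nN)}$ of its target.

*Proof.* Fix $x$ and a block, and condition on the earlier blocks. We have $\mathbb E\|\omega\|_2\le\sqrt{\mathcal E/N}$. Applying Theorem 3.5 conditionally on the drawn pairs and weights gives $\mathbb E|\hat\Delta-\Delta|\le73\sqrt{\mathcal E/(nN)}$.

Close pairs satisfy $|\mathcal S(a)-\mathcal S(a')|\le2/n$. So $\Delta$ has mean equal to the target and standard deviation at most $\frac2n\sqrt{\mathcal E/N}$. By Markov's inequality, the block misses the stated accuracy with conditional probability at most $1/4$.

By the Azuma–Hoeffding inequality, at least half of the blocks miss with probability at most $e^{-K/8}$. Take a union bound over $Y$. ∎

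**Random steps.** Let $M(\ell)=\lceil nBL\ell/2\rceil$. If $\|y-y'\|\le\ell$, cut the segment from $y'$ to $y$ into $M(\ell)$ equal steps. Choose one uniformly, running from $a'$ to $a$. This pair is close, and
$$\mathbb E\big[M(\ell)(\mathcal S(a)-\mathcal S(a'))\big]=\mathcal S(y)-\mathcal S(y').$$

**Star agenda.** Draw $y$ uniformly from $Y$, take a random step from $0$ to $y$ with $\ell=\sqrt d$, and set $\alpha_x=|Y|M(\sqrt d)\mathbb 1\{y=x\}$. The target is $\mathcal S(x)-\mathcal S(0)$, and the energy is $O(n^2|Y|)$.

**Lemma C.2 (Kernel agenda).** Assign to each $x\in Y$ a point $x^\circ\in\mathcal X$ with $\|x-x^\circ\|\le\ell$, and let $Q\ge1$ be an integer. There is an agenda of energy at most $8M(\ell)^2\gamma_Q$ whose target is within $2B\sqrt{8\gamma_Q/Q}$ of $\mathcal S(x)-\mathcal S(x^\circ)$. If $M(\ell)=1$, it uses only pairs $(y,y^\circ)$ with $y\in Y$.

*Proof.* Let $\varphi(x)=\frac12(\phi(x)-\phi(x^\circ))$ and $\Lambda_0=I$. For $j\le Q$, choose $y_j\in Y$ maximizing $\langle\varphi(y),\Lambda_{j-1}^{-1}\varphi(y)\rangle$, and set $\Lambda_j=\Lambda_{j-1}+\varphi(y_j)\otimes\varphi(y_j)$.

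These maxima are nonincreasing and at most one. Since $t\le2\log(1+t)$ on $[0,1]$,
$$\langle\varphi(x),\Lambda_Q^{-1}\varphi(x)\rangle\le\frac2Q\log\det\Lambda_Q\le\frac{4\gamma_{2Q}}Q\le\frac{8\gamma_Q}Q .$$
The second inequality uses $\varphi(y)\otimes\varphi(y)\preceq\phi(y)\otimes\phi(y)+\phi(y^\circ)\otimes\phi(y^\circ)$. The third is subadditivity of $\gamma$.

Put $\beta_j=\langle\varphi(x),\Lambda_Q^{-1}\varphi(y_j)\rangle$. Then $\varphi(x)-\sum_j\beta_j\varphi(y_j)=\Lambda_Q^{-1}\varphi(x)$, and
$$\|\Lambda_Q^{-1}\varphi(x)\|^2+\|\beta\|_2^2=\langle\varphi(x),\Lambda_Q^{-1}\varphi(x)\rangle.$$
Draw $j$ uniformly, take a random step from $y_j^\circ$ to $y_j$, and set $\alpha_x=QM(\ell)\beta_j$. The target is $2\langle\mathcal S,\sum_j\beta_j\varphi(y_j)\rangle$, and $\mathbb E\alpha_x^2=QM(\ell)^2\|\beta\|_2^2$. Both claims follow. ∎

**Lemma C.3 (Dyadic agenda).** Let $k$ be Matérn with $\nu>1$, and let $\ell=2^{-H}$ for an integer $H\ge0$. There is an agenda whose target is within $O(\ell^\nu)$ of $\mathcal S(x)-\int_{\mathcal X}\mathcal S$, and whose energy is
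$$O\big((H+1)^2(\ell^{-d}+n^2\ell^{-(d-2)_+})\big).$$

*Proof.* On any cube of side $\ell$, the function $\mathcal S$ is uniformly within $O(\ell^\nu)$ of a polynomial of degree at most $\lfloor\nu\rfloor$. To see this, take a Sobolev extension with Fourier transform $\Phi$. Taylor-expand the frequencies below $1/\ell$ and drop the others. The error is
$$O\Big(\int|\Phi(\eta)|\min\{1,(\ell\|\eta\|)^{\lfloor\nu\rfloor+1}\}\,d\eta\Big),$$
which is $O(\ell^\nu)$ by Cauchy–Schwarz against the weight $(1+\|\eta\|^2)^{\nu+d/2}$.

Choose nested dyadic cubes $\mathcal X=C_0\supset\dots\supset C_H\ni x$, where $C_j$ has side $2^{-j}$. For $j<H$, put $q_j=2^d\,\mathbb 1_{C_{j+1}}$. Let $q_H$ represent evaluation at $x$ on polynomials of degree at most $\lfloor\nu\rfloor$, in $L^2$ of the uniform law on $C_H$. By scaling, each $q_j$ is bounded by a constant. Each has mean one on $C_j$.

For $y,y'$ independent and uniform on $C_j$, the following sum telescopes:
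$$\sum_{j=0}^H\mathbb E_{C_j}\big[q_j(y)(\mathcal S(y)-\mathcal S(y'))\big]=\mathbb E_{C_H}[q_H\mathcal S]-\int_{\mathcal X}\mathcal S=\mathcal S(x)-\int_{\mathcal X}\mathcal S+O(\ell^\nu).$$

Now draw a level $j\in\{0,\dots,H\}$, a dyadic cube $C$ of that level, and independent points $y,y'\in C$, all uniformly. Take a random step from $y'$ to $y$ with $M_j=M(\sqrt d\,2^{-j})$. Set
$$\alpha_x=(H+1)\,2^{jd}M_j\,q_j(y)\,\mathbb 1\{C=C_j\}.$$
The target is the sum above. The energy is $O\big((H+1)\sum_j2^{jd}(1+n^24^{-j})\big)$, which gives the claim. ∎

### C.3 Main proof

**(a)** Let $Y$ be the grid of spacing $1/T$. This loses $O(1/T)$, because $\mathcal S$ is $BL$-Lipschitz. We have $K=O(\log(T/\delta))$, and the claim is trivial if $T<K$. Otherwise take $N=\lfloor T/K\rfloor$, and use Lemma C.2 with $x^\circ=0$ and $Q=T$. The energy is $O(n^2\gamma_T)$, so Lemma C.1 gives the bound.

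**(b)** Let the grid spacing and $\ell^\nu$ be small multiples of $\epsilon$. Use Lemmas C.3 and C.1, with $N$ a large multiple of $\mathcal E/(n\epsilon^2)$.

**(c)** For the first bound, run (a) with $\delta=1/T$ for $\min\{T,\lceil(n\gamma_T)^{1/3}T^{2/3}\rceil\}$ votes. Then repeat the pair $(\hat x,\hat x)$.

For the second, partition $\mathcal X$ into $O(n^d)$ cells of diameter at most $2/(nBL)$. Initially, every point of the grid of spacing $1/T$ is active. Let $\epsilon_*$ be a large multiple of
$$\max\Big\{\sqrt{\gamma_{nT}/(nT)},\ (n^{d+1}/T)^{1/3}\Big\}.$$
For $\epsilon=\frac12,\frac14,\dots$, while $\epsilon\ge\epsilon_*$ and votes remain, run the following phase with $\delta=T^{-2}$.

1. Choose an active representative in each cell that has an active point. Write $x^\circ$ for the representative of the cell of $x$.
2. Estimate every $\mathcal S(x^\circ)-\mathcal S(0)$ within $\epsilon$ by the star agenda. This takes $\tilde O(n^{d+1}/\epsilon^2)$ votes.
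3. Estimate $\mathcal S(x)-\mathcal S(x^\circ)$ within $\epsilon$ for every active $x$, by Lemma C.2 with $Q=nT$ and $M(\ell)=1$. This takes $\tilde O(1+\gamma_{nT}/(n\epsilon^2))$ votes, all on active points.
4. Add the two estimates. Deactivate the points whose estimate is more than $4\epsilon$ below the largest.

Afterwards, repeat any active point. If all estimates succeed, the best grid point stays active, and the survivors of a phase are within $8\epsilon$ of it. Each vote in step 3 therefore has regret $O(\epsilon)$. The total is
$$\tilde O\big(n^{d+1}/\epsilon_*^2+\gamma_{nT}/(n\epsilon_*)+T\epsilon_*\big)=\tilde O(T\epsilon_*).$$
Failures add $O(1)$ in expectation. ∎

## D Proof of Theorem 3.8

### D.1 A polarized society

Choose $\pi_1,\dots,\pi_d\in\mathcal H$ of norm at most $B/2$ with $\max_j|\pi_j(x)-\pi_j(x')|\gtrsim\|x-x'\|$. For linear and Matérn kernels, scale the coordinate functions. For the RBF kernel, scale close $C^1$-approximations of them, which exist by Section C.1.

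Give each of the $2d$ functions $\pm\pi_j$ to $\lfloor n/2d\rfloor$ agents as a background utility $b_i$. The remaining agents have $b_i=0$. Then $\sum_ib_i=0$.

A pair $(x,x')$ divides the agents into the camp $\{i:b_i(x)\ge b_i(x')\}$ and its complement. The camps' total background differences have opposite signs, and absolute value at least $c_1n\|x-x'\|$ for a constant $c_1>0$.

The instances are $u_i=b_i+f$ with $\|f\|\le c_0:=\min\{B/2,c_1/(2L)\}$. Thus $\mathcal S=f$. Adding $f$ preserves the sign of each camp's total, and leaves its absolute value at least $c_1n\|x-x'\|/2$.

Let $\rho=2\log(400T^2)/(c_1n)$, so that $\rho\lesssim\log(2T)/n$. If $\|x-x'\|\le\rho$, the adversary applies no pressure. Otherwise it uses network pressure of strength $J$ inside each camp.

As $J\to\infty$, each camp votes unanimously, choosing $x$ with probability $\sigma$ of its total utility difference. The convergence is uniform in the pair and in $f$. For large $J$, a vote at distance above $\rho$ therefore equals a vector that does not depend on $f$, except with probability at most $1/(100T^2)$.

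Let $P_f$ be the law of the interaction in which these exceptions never occur. It is within total variation $1/(100T)$ of the true law. Call a vote *informative* if it is private or its pair has distance at most $\rho$. Bernoulli laws with logits $a,b$ have KL divergence at most $(a-b)^2/8$. The chain rule gives
$$\mathrm{KL}(P_f\|P_{f'})\le\frac n8\,\mathbb E_f\sum_{t\text{ informative}}\big((f-f')(x_t)-(f-f')(x_t')\big)^2.\tag{6}$$

### D.2 Main proof

**(a)** Fix $G\in\mathcal H$ with $\max G-\min G=3$. The instances $f=\pm\epsilon G$ have disjoint sets of $\epsilon$-maximizers. By Pinsker's inequality, their KL divergence is at least a constant. By (6), it is $O(nT\epsilon^2\rho^2)$.

**(b)** Let $\ell$ be a large multiple of $\epsilon^{1/\nu}$. Take $Z=\lfloor1/\ell\rfloor^d\ge2$ disjointly supported translates $f_1,\dots,f_Z$ of a fixed smooth bump, scaled to width $\ell$ and height $2\epsilon$. Their norms are $O(\epsilon\ell^{-\nu})\le c_0$, and their Lipschitz constants are $O(\epsilon/\ell)$.

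The two options of a pair lie in at most two supports. So (6) gives
$$\sum_j\mathrm{KL}(P_0\|P_{f_j})\lesssim n\epsilon^2\big(m+T\min\{1,\rho^2/\ell^2\}\big).$$
Under $P_{f_j}$, the output lies in the $j$-th support with probability at least $0.65$. Under $P_0$, these probabilities average at most $1/2$. By Pinsker's and Jensen's inequalities, the left side is $\gtrsim Z\gtrsim\epsilon^{-d/\nu}$.

**(c)** Fix distinct interior points $y_+,y_-$. Let $D(x)$ be the distance to the nearer one, and partition $\mathcal X$ into $X_+,X_-$ accordingly. By Section C.1 there are smooth $F,G\in\mathcal H$ with $\|F\|\le c_0/2$ and
$$F(y_\pm)=0,\qquad F\le-c_2D^2,\qquad G(y_\pm)=\pm1,\qquad\nabla G(y_\pm)=0,$$
where $c_2>0$. For $F$, take a small multiple of $-\|x-y_+\|^2\|x-y_-\|^2$ times a Gaussian. For $G$, take a Hermite interpolating polynomial times a Gaussian.

Let $f_\pm=F\pm\epsilon G$ with $\epsilon$ small. Since $|G\mp1|\lesssim D^2$ on $X_\pm$,
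$$\max f_\pm-f_\pm(x)\ge\tfrac{c_2}2D(x)^2+2\epsilon\,\mathbb 1\{x\in X_\mp\}.\tag{7}$$

For small $c$, the condition $n\le T\le e^{cn}$ makes $n$ large and gives $\rho\le\|y_+-y_-\|/2$. Every pair at distance at most $\rho$ then satisfies
$$|G(x)-G(x')|\lesssim\rho\,(D(x)+D(x')).$$
Indeed, if both options lie in the same part, then $\|\nabla G\|\lesssim\max\{D(x),D(x')\}$ along their segment. Otherwise $D(x)+D(x')$ is at least a constant.

By (6) and (7),
$$\mathrm{KL}(P_{f_+}\|P_{f_-})\lesssim n\epsilon^2\rho^2\,\mathbb E_{f_+}R_T.$$
If this divergence exceeds $1/2$, then $\mathbb E_{f_+}R_T\gtrsim n/(\epsilon^2\log^2T)$. Otherwise the total variation is at most $1/2$, and (7) gives $\mathbb E_{f_+}R_T+\mathbb E_{f_-}R_T\ge\epsilon T$.

Take $\epsilon$ to be a small multiple of $(n/(T\log^2T))^{1/3}$. Returning from $P_f$ to the true law changes the regret by $O(1)$, which is absorbed because $n$ is large.

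**(d)** Suppose $\mathbb ER_T\le\epsilon T/3$ on every instance. By Markov's inequality, a uniformly chosen $x_t$ is an $\epsilon$-maximizer with probability at least $2/3$. If $\epsilon$ is a small multiple of $(nT)^{-\nu/(2\nu+d)}$, this contradicts (b) with $m\le T$. ∎

## E Proof of Theorem 3.2

**Sufficiency.** Here $\mathcal A[u]=\chi(\mathcal S)$, and $\chi(t)=\mathcal A[t\mathbf 1]$ is uniformly continuous on $[-B,B]$. Run Algorithm 1 with the star agenda on a fine grid, and apply Lemma C.1.

**Necessity.** Fix $A\in\mathfrak A$. Suppose $w_A^\top a=w_A^\top b$ but $\mathcal A[a]>\mathcal A[b]$. Take smooth functions $\beta_1,\beta_2:\mathcal X\to[0,1]$ that attain the value $1$ and have disjoint supports avoiding $0$. Put
$$u^{(j)}=b+(a-b)\beta_j.$$
Both profiles satisfy Assumption 2.1 for a Matérn kernel and large $B$, and they agree at $0$. For $\epsilon<\mathcal A[a]-\mathcal A[b]$, every $\epsilon$-maximizer for $u^{(j)}$ lies in the support of $\beta_j$.

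In both profiles $\mathcal S$ is constant, so $\sum_ih_i=0$ for every pair. Apply network pressure of strength $J$ on the complete graph. As $J\to\infty$, each vote tends to the uniform law on $\{\pm\mathbf 1\}$, uniformly over pairs.

For any bounded number of votes and large $J$, the two transcripts are therefore at total variation distance less than $1/3$. No algorithm succeeds on both with probability $2/3$.

Hence a pressure-proof rule satisfies $\mathcal A[a]=\chi(w_A^\top a)$ with $\chi(t)=\mathcal A[t\mathbf 1]$. Since $\chi$ is strictly increasing, $\mathcal A$ determines $w_A$. So $w_A$ is the same for all $A\in\mathfrak A$. ∎
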